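# MARGINAL EQUILIBRIA WITH MONOTONE NONCONVEX PREFERENCES: EXISTENCE FOR A DENSE SET OF ENDOWMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the existence, for given private endowments, of the equilibria that appear in Cornet's nonconvex second welfare theorem. For continuous monotone utility functions, neither quasi-concave nor differentiable, we prove that such equilibria exist for a dense subset of the endowments satisfying a survival condition. The firms may be nonconvex, with free disposal, bounded attainable sets and bounded losses. Existence is generic for semialgebraic data. In general it can fail for almost every endowment in an open set and, without transitivity, for all of them. If Clarke's cone is replaced by its limits, with no convex hull taken, an equilibrium exists for every endowment satisfying the survival condition. This last result also covers continuous, strictly monotone, nonordered preferences.

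## 1. INTRODUCTION

Following Guesnerie [14], Cornet [9] showed under weak conditions that a Pareto optimum of a nonconvex economy is supported by a marginal price, that is, a vector normal in Clarke's sense to every preferred set and every production set. Khan [15] and Mordukhovich [17] later sharpened the normal cone. These theorems allow wealth to be redistributed. The aim of this paper is to answer the complementary question: does such an equilibrium exist when the distribution of property is given?

When only the firms are nonconvex, the answer is known from Brown et al. [6] and Bonnisseau and Cornet [2], [3]. These papers assume convex preferences. Smale [20] studied first-order equilibria without convexity, but for smooth utility functions. Walrasian equilibria proper may fail to exist with nonconvex preferences (see Le Van and Pham [16]), and Starr [21] and D'Agata [11] pass to approximate equilibria or to modified economies. We know of no existence theorem for Cornet's notion when preferences are merely continuous and monotone.

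The difficulty is specific to consumers. A production set is fixed, and under free disposal its normal cone has a closed graph. A preferred set moves with the consumption plan, and continuity of preferences gives no control on how its normals move. Kakutani's theorem therefore does not apply. Bonnisseau and Médecin [5] (see also [4]) meet the same difficulty with externalities in production, and overcome it by taking the convex hull of the limits of normals to neighboring sets. For a consumer, this remedy admits prices that are far from every normal to every neighboring indifference surface (Remark 3.1).

We show that Cornet's equilibria exist as they stand for a dense set of endowments, when utility functions are continuous and monotone and the production sector satisfies standard assumptions (Theorem 3.1). Existence is generic for semialgebraic data (Corollary 3.2). For a fixed endowment, and even for strictly monotone nonordered preferences, it is enough to take limits of normals, without a convex hull (Theorem 3.3). Three examples show that these statements cannot be strengthened in the obvious ways (Proposition 3.4).

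Section 2 describes the model and Section 3 states the results. The proofs, in Section 4, rest on a fixed point lemma for functions that are Lipschitz in their arguments but only continuous in a parameter (Lemma 4.1).

## 2. THE MODEL

There are $\ell$ goods, $m\ge1$ consumers, indexed by $i$, and $n\ge0$ firms, indexed by $j$. We put $e=(1,\dots,1)$ and $S=\{p\in\mathbb R^\ell_+ : p\cdot e=1\}$. Consumer $i$ has the consumption set $\mathbb R^\ell_+$, an endowment $\omega_i\in\mathbb R^\ell$ and shares $\theta_{ij}\ge0$ in the firms, with $\sum_i\theta_{ij}=1$. At the profile $x=(x_1,\dots,x_m)$, the set of bundles he strictly prefers is $P_i(x)\subset\mathbb R^\ell_+$. Firm $j$ has the production set $Y_j\subset\mathbb R^\ell$.

We write $N_C(c)$ for Clarke's normal cone to $\operatorname{cl}C$ at $c$. For a locally Lipschitz function $f$, we write $\partial f$ for its generalized gradient and $f^\circ$ for its generalized directional derivative, which is the support function of $\partial f$ [8].

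**DEFINITION 2.1** A *marginal equilibrium* for $\omega=(\omega_i)$ consists of plans $x_i\in\mathbb R^\ell_+$, $y_j\in Y_j$ and a price $p\in S$ such that:

(α) for all $i$, $x_i\in\operatorname{cl}P_i(x)$ and $-p\in N_{P_i(x)}(x_i)$;

(β) for all $j$, $p\in N_{Y_j}(y_j)$;

(γ) $\sum_i x_i-\sum_j y_j=\sum_i\omega_i$;

(δ) for all $i$, $p\cdot x_i=p\cdot(\omega_i+\sum_j\theta_{ij}y_j)$.

Conditions (α)–(γ) define the price quasi-equilibria of [9], and (δ) forbids transfers. Under the monotonicity assumptions below, requiring $p\in S$ is only a normalization.

**DEFINITION 2.2** Let $\bar N_i(x)$ be the set of limits of vectors $\pi^k\in N_{P_i(x^k)}(c^k)$, where $x^k\to x$, $c^k\in\operatorname{cl}P_i(x^k)$ and $c^k\to x_i$. A *limiting marginal equilibrium* is defined as above, with $\bar N_i(x)$ in place of $N_{P_i(x)}(x_i)$.

We use one of two assumptions on the consumers.

**(C)** $P_i(x)=\{c\in\mathbb R^\ell_+ : u_i(c)>u_i(x_i)\}$, where $u_i$ is continuous and $u_i(c')>u_i(c)$ whenever $c'\gg c$.

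**(C′)** The graph of $P_i$ is open in $(\mathbb R^\ell_+)^m\times\mathbb R^\ell_+$, and the graph of $\operatorname{cl}P_i$ is closed. Moreover $x_i\in\operatorname{cl}P_i(x)\setminus P_i(x)$, and $\operatorname{cl}P_i(x)+(\mathbb R^\ell_+\setminus\{0\})\subset P_i(x)$.

Under (C), $u_i$ is nondecreasing and $\operatorname{cl}P_i(x)=\{c : u_i(c)\ge u_i(x_i)\}$. Assumption (C′) allows externalities and intransitivity, as in [9] and [13].

The assumptions on production are of the kind used in [2]. They are free disposal, boundedness, bounded losses and survival.

**(P)** $Y_j$ is nonempty and closed, and $Y_j-\mathbb R^\ell_+\subset Y_j$.

**(B)** If each $\bar y_j$ lies in the asymptotic cone of $Y_j$ and $\sum_j\bar y_j\ge0$, then $\bar y_j=0$ for all $j$.

**(BL)** There is $L\ge0$ such that $p\cdot y_j\ge-L$ whenever $y_j\in Y_j$ and $p\in N_{Y_j}(y_j)\cap S$.

**(S)** If $p\in S$ and the $y_j\in Y_j$ satisfy (β), then $p\cdot(\omega_i+\sum_j\theta_{ij}y_j)>0$ for all $i$.

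Only (S) involves $\omega$. Under (BL) it holds as soon as $\omega_i\gg nLe$ for all $i$. In an exchange economy the four assumptions reduce to $\omega_i\gg0$.

**REMARK 2.1** For a convex set, $N_C$ is the normal cone of convex analysis. A convex firm thus maximizes its profit in a marginal equilibrium. A convex consumer minimizes his expenditure, and so maximizes his preferences on his budget set if his income is positive. If $P_i$ is convex-valued with an open graph, limits of supporting prices are supporting prices, so that $\bar N_i(x)=N_{P_i(x)}(x_i)$. For the other agents, (α) and (β) are first-order conditions only.

## 3. STATEMENT OF THE RESULTS

Our main result is the following.

**THEOREM 3.1** *Assume (C), (P), (B) and (BL), and let $\omega$ satisfy (S). Then every neighborhood of $\omega$ contains endowments $\omega'$ for which there is a marginal equilibrium with $p\cdot x_i>0$ for all $i$.*

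Preferences and technologies are left unchanged. Markets clear, budgets balance, and one price is exactly normal to the actual preferred set of every consumer. In particular, an exchange economy with continuous monotone utility functions has a marginal equilibrium for a dense set of strictly positive endowments.

**COROLLARY 3.2** *Assume (C), (P), (B) and (BL). Suppose that the $u_i$ and $Y_j$ are semialgebraic or, more generally, definable in an o-minimal expansion of the real field. Then the endowments that satisfy (S) and admit no marginal equilibrium form a nowhere dense set of Lebesgue measure zero.*

For a fixed endowment, and for nonordered preferences, we have:

**THEOREM 3.3** *Assume that all consumers satisfy (C), or that all satisfy (C′). Assume also (P), (B) and (BL). Then a limiting marginal equilibrium exists for every $\omega$ satisfying (S).*

By Remark 2.1, the two notions of equilibrium agree for convex preferences. Theorem 3.3 thus removes the convexity of preferences from the existence theorem for marginal pricing with bounded losses [2], in the case of private ownership and monotone preferences. On the production side we do not reach the generality of [3], which dispenses with bounded losses.

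**REMARK 3.1** The cone $\bar N_i(x)$ need not be convex, so Theorem 3.3 is not an application of Kakutani's theorem to this cone. For $k\ge2$, let $a_k$ be the tent function of height $4^{-k}/2$ supported by $[1+2^{-k-1},1+2^{-k}]$. With three goods, define the utility $v$ of a bundle $c$ by
$$c_3=v-c_1-c_2+\sum_k a_k(v)\sin(4^kc_{h(k)}),$$
where $h(k)=1$ for even $k$ and $h(k)=2$ for odd $k$. This utility function is continuous and strictly increasing. At an interior bundle of utility $1$, the cone $-\bar N_i$ is generated by the cross formed by the vectors $(s,1,1)$ and $(1,s,1)$, $\frac12\le s\le\frac32$. Its convex hull contains $(\frac54,\frac54,1)$, which is far from the normals to all indifference surfaces at interior points.

The next result shows that the exceptional set in Corollary 3.2 may be nonempty. It also shows that, in Theorem 3.1, "dense" cannot be replaced by "generic" in the sense of measure or of category, and that (C) cannot be replaced by (C′).

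**PROPOSITION 3.4** *Consider exchange economies with two goods and two consumers. There are an open set $O\neq\emptyset$ of strictly positive endowments and a concave, strictly increasing utility function for consumer 2 with the following properties.*

*(a) For some strictly increasing, piecewise linear $u_1$, there is no marginal equilibrium on a nonempty hyperplane section of $O$.*

*(b) For some strictly increasing, continuous $u_1$, the endowments in $O$ that admit a marginal equilibrium lie in a countable union of closed sets of measure zero.*

*(c) For some complete but intransitive preferences of consumer 1, satisfying (C′), no endowment in $O$ admits a marginal equilibrium.*

Transitivity is needed neither for the second welfare theorem [9] nor for existence in convex economies [13]. By (c), it cannot be dropped from the existence theorem once convexity has been dropped.

## 4. PROOFS

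We begin with the general lemma. Its proof uses the pseudo-gradient fields of Chang [7]. It glues their flows by composition, a device of Corvellec, Degiovanni and Marzocchi [10]. The point of the lemma is that stationarity in $w$ is exact, although nothing is assumed about the dependence of the gradients on $v$.

**LEMMA 4.1** *Let $U\subset\mathbb R^k$ be a product of nondegenerate compact intervals. Let $W$ be a Euclidean space, possibly $\{0\}$, and let $B=\{w\in W:\|w\|\le R\}$ with $R>0$. Let $\varepsilon>0$, and let $D$ be an open set containing $A=[-\varepsilon,\varepsilon]^k$. Suppose that $\Phi:U\times D\times W\to\mathbb R$ is continuous and that each $\Phi_v=\Phi(v,\cdot,\cdot)$ is locally Lipschitz. Then there are $v\in U$, $(d,w)\in A\times B$ and $(b,\xi)\in\partial\Phi_v(d,w)$ such that:*

*(i) $-\xi\in N_B(w)$;*

*(ii) for each $r$, $b_r\le\varepsilon$ unless $v_r$ is the lower end of its interval, and $b_r\ge-\varepsilon$ unless $v_r$ is the upper end.*

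**PROOF.** We may take $U=[0,1]^k$. Let $Q(v)$ be the set of vectors $b$ satisfying (ii). Let $T(v)$ be the tangent cone to $U$ at $v$, consisting of the $d$ with $d_r\ge0$ if $v_r=0$ and $d_r\le0$ if $v_r=1$. Suppose that the lemma is false.

*Step 1: a flow for each $v$.* Fix $v$ and $(d,w)\in A\times B$. The compact convex set $\partial\Phi_v(d,w)$ does not meet the closed convex set $Q(v)\times(-N_B(w))$. By strict separation there is $X=(X',X'')$ with
$$\Phi_v^\circ(d,w;X)<\inf\{b\cdot X'+\xi\cdot X'' : b\in Q(v),\ -\xi\in N_B(w)\}.$$
The infimum is finite. Hence $X'\in T(v)$, $X''\cdot w\le0$ if $\|w\|=R$, and the infimum equals $-\varepsilon\sum_r|X'_r|$.

Rescale $X$ so that $\Phi_v^\circ(d,w;X)=-2$, and then subtract a small positive multiple of $w$ from $X''$. We obtain
$$\Phi_v^\circ(d,w;X)<-1,\qquad X'\in T(v),\qquad\|X'\|_\infty\le2/\varepsilon,\qquad X''\cdot w<0\ \text{ if }\|w\|=R.$$
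These conditions persist near $(d,w)$, because $\Phi_v^\circ$ is upper semicontinuous, and they are convex in $X$ [8, 2.1.1]. A partition of unity gives a smooth, compactly supported vector field that satisfies them at every point of $A\times B$.

Let $\psi_v^t$ be its flow. Along a trajectory starting in $A\times B$, and as long as $d$ stays in $A$, three things hold:

- $w$ stays in $B$;
- $d$ moves in directions belonging to $T(v)$, at speed at most $2/\varepsilon$ in the norm $\|\cdot\|_\infty$;
- $\Phi_v$ decreases at a rate of at least $1$.

The speed of $w$ need not be bounded uniformly in $v$, and no such bound will be used.

*Step 2: gluing.* Put $\tau=\varepsilon^2/2^{k+2}$. By uniform continuity, choose an integer $K$ such that $|\Phi_v-\Phi_{v'}|\le\tau/2^{k+2}$ on $A\times B$ whenever $\|v-v'\|_\infty\le1/K$. For each point $q$ of the grid $U\cap K^{-1}\mathbb Z^k$, define
$$t_q(v)=\tau\min\{1,(2-2K\|v-q\|_\infty)_+\}.$$
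For every $v$, at most $2^k$ of these numbers are nonzero, and at least one equals $\tau$. If $t_q(v)>0$, then $q$ lies on every face of $U$ containing $v$, so $T(q)\subset T(v)$.

Order the grid once and for all. Starting from $(0,w)$ with $w\in B$, apply the maps $\psi_q^{t_q(v)}$ one after another, and call the result $(\hat d(v,w),\hat w(v,w))$. It is continuous in $(v,w)$. The total displacement of $d$ is at most $2^k\cdot2\tau/\varepsilon=\varepsilon/2$, so all the trajectories stay in $A\times B$. Moreover $\hat d(v,w)\in T(v)$.

Each step with $t_q(v)>0$ lowers $\Phi_q$ by at least $t_q(v)$. It therefore lowers $\Phi_v$ by at least $t_q(v)-\tau/2^{k+1}$. Summing over the steps gives
$$\Phi_v(\hat d(v,w),\hat w(v,w))\le\Phi_v(0,w)-\tau/2.\tag{1}$$

*Step 3.* By Brouwer's theorem, the map
$$(v,w)\mapsto(\operatorname{proj}_U(v+\hat d(v,w)),\ \hat w(v,w))$$
has a fixed point in $U\times B$. At this point $\hat w=w$, and $\hat d$ is both normal and tangent to $U$ at $v$. Hence $\hat d=0$, which contradicts (1). ∎

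We represent monotone sets by Lipschitz functions, as in [2].

**LEMMA 4.2** *Let $C\ne\mathbb R^\ell$ be nonempty and closed, with $C+\mathbb R^\ell_+\subset C$. Define its gauge by $g(\zeta)=\min\{t:\zeta+te\in C\}$. Then $g$ is finite and $1$-Lipschitz for $\|\cdot\|_\infty$, and*
$$\partial g(\zeta)=N_C(\zeta+g(\zeta)e)\cap(-S).$$
*In particular, $c\mapsto N_C(c)\cap(-S)$ has a closed graph.*

**PROOF.** The function $g$ is finite and nonincreasing, and $g(\zeta+te)=g(\zeta)-t$. This gives the Lipschitz property and the inclusion $\partial g\subset-S$.

The epigraph of $g$ is $\{(\zeta,t):\zeta+te\in C\}$, which is $C\times\mathbb R$ after a linear change of coordinates. Its normal cone at $(\zeta,g(\zeta))$ therefore consists of the vectors $(\pi,\pi\cdot e)$ with $\pi\in N_C(\zeta+g(\zeta)e)$. Now $\pi\in\partial g(\zeta)$ if and only if $(\pi,-1)$ is normal to the epigraph [8, Cor. of 2.4.9]. This proves the formula. The last assertion follows because $\partial g$ has a closed graph [8, 2.1.5]. ∎

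From now on we assume (P), (B) and (BL), and we fix $\omega$ satisfying (S). We shall apply Lemma 4.1 to the amount of the bundle $e$ that the economy lacks, which is the opposite of the surplus maximized in [9, Lemma 4.1]. We weight the consumers as in Aubin's fuzzy coalitions [1], so that the derivative with respect to a consumer's weight is his budget deficit. Welfare levels are then adjusted to these deficits, in the spirit of Negishi [18].

Let $C=(C_i)$ be a family of nonempty closed subsets of $\mathbb R^\ell_+$ with $C_i+\mathbb R^\ell_+\subset C_i$. Let $g_i$ be the gauge of $C_i$, and let $g_j$ be the gauge of $-Y_j$, which differs from $\mathbb R^\ell$ by (B). The index $a$ runs over all $m+n$ agents. Put
$$W=\Big\{(w_a): w_a\cdot e=0\text{ for all }a,\ \sum_aw_a=0\Big\}.$$
For $\lambda\in(0,\infty)^m$ and $w\in W$, define
$$\mu_i=\lambda_i,\qquad\mu_j=\sum_i\theta_{ij}\lambda_i,\qquad\zeta_i=\omega_i+w_i/\mu_i,\qquad\zeta_j=w_j/\mu_j,$$
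$$F_C(\lambda,w)=\sum_a\mu_ag_a(\zeta_a).$$
The *plans attached to* $(C,\lambda,w)$ are
$$x_i=\zeta_i+g_i(\zeta_i)e\in C_i,\qquad y_j=-\zeta_j-g_j(\zeta_j)e\in Y_j.$$
Writing $\nu_i=x_i-\omega_i-\sum_j\theta_{ij}y_j$ for the net trades, we have
$$\sum_i\lambda_i\nu_i=F_C(\lambda,w)\,e.\tag{2}$$

**LEMMA 4.3** *Let $(b,\xi)\in\partial F_C(\lambda,w)$. There are prices $p_a\in S$, with $-p_i\in N_{C_i}(x_i)$ and $p_j\in N_{Y_j}(y_j)$, such that*
$$b_i=p_i\cdot(x_i-\omega_i)-\sum_j\theta_{ij}\,p_j\cdot y_j,\qquad\xi\cdot w'=-\sum_ap_a\cdot w'_a\quad\text{for all }w'\in W,\tag{3}$$
$$F_C(\lambda,w)=\sum_i\lambda_ib_i+\xi\cdot w.\tag{4}$$
*Moreover, there are constants $\rho$ and $R$, independent of $C$, with the following property. Suppose that $\lambda\in[\frac12,\frac32]^m$, that $\xi\cdot w\le1$, and that for each $i$ either $b_i\le1$ or $C_i=\mathbb R^\ell_+$. Then $\|x_i\|\le\rho$, $\|y_j\|\le\rho$ and $\|w\|<R$.*

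**PROOF.** Apply the sum, chain and product rules [8, 2.3.3, 2.3.10, 2.3.13]. They give vectors $-p_a\in\partial g_a(\zeta_a)$ such that the $a$-th term of $F_C$ contributes $-p_a$ in the variable $w_a$, and $g_a(\zeta_a)+p_a\cdot w_a/\mu_a$ in the variable $\mu_a$. Since $p_a\cdot e=1$, the latter number is $p_i\cdot(x_i-\omega_i)$ for a consumer and $-p_j\cdot y_j$ for a firm. With Lemma 4.2, this gives the first assertion and (3). It also gives $\sum_i\lambda_ib_i=F_C(\lambda,w)+\sum_ap_a\cdot w_a$, which is (4).

If $C_i=\mathbb R^\ell_+$, then $p_i\cdot x_i=0$, and so $b_i\le\|\omega_i\|+nL$ by (BL). Under the stated conditions, (4) therefore bounds $F_C(\lambda,w)$ from above by a constant $M$. By (2),
$$\sum_i\lambda_ix_i-\sum_j\mu_jy_j\le\sum_i\lambda_i\omega_i+Me.$$
Suppose that the plans satisfying this inequality were unbounded. Dividing by their norm and passing to a limit, we would get $\bar x_i\ge0$ and asymptotic directions $\bar y_j$ of $Y_j$, not all zero, with $\sum_j\mu_j\bar y_j\ge\sum_i\lambda_i\bar x_i$ and all weights at least $\frac12$. This contradicts (B), and so $\rho$ exists.

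Finally, $w_a/\mu_a$ is the orthogonal projection on $e^\perp$ of $x_i-\omega_i$ or of $-y_j$. This gives $R$. ∎

We record one consequence of (3). If $\xi=0$, the differences $p_a-p_{a'}$ are multiples of $e$, and since all the $p_a$ lie in $S$ they coincide. In the same way, the differences tend to $0$ when $\xi\to0$.

**PROOF OF THEOREM 3.1.** By Lemma 4.2, the set of $(p,y)$ with $p\in S$, $\|y_j\|\le\rho$ and (β) is compact. By (S), all incomes $p\cdot(\omega_i+\sum_j\theta_{ij}y_j)$ are at least some $\eta>0$ on this set. Let $0<\varepsilon<\min\{\eta,\frac12\}$.

For $v_i\ge0$, put
$$C_i(v_i)=\{c\in\mathbb R^\ell_+:u_i(c)\ge u_i(v_ie)\}.$$
By (C), $C_i(0)=\mathbb R^\ell_+$, and every element of $C_i(v_i)$ has a coordinate at least equal to $v_i$.

For fixed $\zeta$, the function $f(t)=u_i(\zeta+te)$ is continuous and strictly increasing for $t\ge t_0=\max_h(-\zeta_h)$. The gauge of $C_i(v_i)$ at $\zeta$ is $f^{-1}(\max\{u_i(v_ie),f(t_0)\})$. It is thus continuous in $v_i$ and, being uniformly Lipschitz in $\zeta$, jointly continuous.

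Apply Lemma 4.1 with $U=[0,\rho+1]^m$, the ball $B$ of radius $R$ in $W$, and
$$\Phi(v,d,w)=F_{C(v)}(\lambda,w),\qquad\lambda_i=1+d_i.$$
We obtain $v,\lambda,w,b,\xi$, together with the attached plans and the prices of Lemma 4.3. By (i), $\xi\cdot w\le0$. By (ii), for each $i$, either $b_i\le\varepsilon$ or $C_i(v_i)=\mathbb R^\ell_+$. So the bounds of Lemma 4.3 hold.

Since $\|w\|<R$, (i) gives $\xi=0$. Hence all the $p_a$ equal a single price $p$. Condition (β) holds, every income is at least $\eta$, and $b_i=p\cdot\nu_i$.

Since $v_i\le\|x_i\|\le\rho$, (ii) gives $b_i\ge-\varepsilon$. Therefore
$$p\cdot x_i\ge\eta-\varepsilon>0.$$
It follows that $C_i(v_i)$ does not coincide with $\mathbb R^\ell_+$ near $x_i$, for then we would have $p\cdot x_i=0$. This has two consequences. First, $v_i>0$, so that $|b_i|\le\varepsilon$. Second, $u_i(x_i)=u_i(v_ie)$, so that $C_i(v_i)=\operatorname{cl}P_i(x)$ and (α) holds.

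It remains to choose the endowments. Put
$$\omega_i'=\omega_i+b_ie+\frac1m\sum_{k=1}^m(\nu_k-b_ke).$$
Then $\sum_i\omega_i'=\sum_ix_i-\sum_jy_j$ and $p\cdot\omega_i'=p\cdot\omega_i+b_i$. These are (γ) and (δ) for $\omega'$. By (2) and (4),
$$\sum_k\nu_k=\Big(\sum_k\lambda_kb_k\Big)e-\sum_kd_k\nu_k.$$
The $\nu_k$ are bounded independently of $\varepsilon$, so $\|\omega'-\omega\|=O(\varepsilon)$. ∎

**PROOF OF COROLLARY 3.2.** Clarke's normal cone is the closed convex cone generated by limits of perpendiculars [8, 2.5.7]. By Carathéodory's theorem, this description is a first-order formula. Hence the set of endowments that satisfy (S) and admit no marginal equilibrium is definable. By Theorem 3.1 its interior is empty. By cell decomposition [12], it is a finite union of cells of lower dimension, and so it is nowhere dense and of measure zero. ∎

**PROOF OF THEOREM 3.3.** Under (C), the equilibria constructed above are bounded independently of $\varepsilon$. Any of their cluster points as $\varepsilon\to0$ is a limiting marginal equilibrium for $\omega$, by Definition 2.2 and Lemma 4.2.

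Assume now (C′). For a reference profile $z\in(\mathbb R^\ell_+)^m$ and $s_i\in[0,2]$, put
$$C_i(s_i,z)=\begin{cases}\mathbb R^\ell_+&\text{if }s_i=0,\\ s_i\operatorname{cl}P_i(z)&\text{if }0<s_i\le1,\\ \operatorname{cl}P_i(z)+(s_i-1)e&\text{if }1\le s_i\le2.\end{cases}$$
The gauge of $\operatorname{cl}P_i(z)$ is upper semicontinuous in $z$ because $P_i$ has an open graph. It is lower semicontinuous because $\operatorname{cl}P_i$ has a closed graph. For $s_i\le1$ we also have $s_iz_i+\mathbb R^\ell_+\subset C_i(s_i,z)\subset\mathbb R^\ell_+$. Hence the gauge of $C_i(s_i,z)$ is jointly continuous in all its variables, including at $s_i=0$.

This time $w$ is treated as a parameter. Let $J$ be the cube of half-side $R+1$, centered at $0$, in orthonormal coordinates of $W$. Let
$$v=(s,w,z)\in U=[0,2]^m\times J\times[0,\rho+1]^{\ell m}.$$
Let $\hat x(v)$ denote the consumption plans attached to $C(s,z)$, unit weights and $w$. Apply Lemma 4.1, with the trivial ball $\{0\}$ and the increments $(d,w',z')$, to
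$$\Phi(v,(d,w',z'))=F_{C(s,z)}(\lambda,w+w')+z'\cdot(z-\hat x(v)),\qquad\lambda_i=1+d_i.$$
Do this for a sequence $\varepsilon^k\to0$, and mark the resulting objects with the superscript $k$. The gradient provided by the lemma has the form $(b^k,\xi^k,z^k-\hat x(v^k))$, with $(b^k,\xi^k)\in\partial F_{C(s^k,z^k)}(\lambda^k,w^k+w'^k)$. Let $x^k,y^k,p^k_a$ be the corresponding plans and prices. Since gauges are $1$-Lipschitz, $x^k-\hat x(v^k)\to0$.

By (ii), $\xi^k\cdot w^k\le\varepsilon^k(R+1)\dim W$, and by (3) the $\xi^k$ are bounded. Hence the bounds of Lemma 4.3 apply for large $k$. Then $w^k$ is interior to $J$, and (ii) gives $\xi^k\to0$. The coordinates of $\hat x(v^k)$ eventually lie in $[0,\rho+1)$, so (ii) also gives $z^k-\hat x(v^k)\to0$.

Along a subsequence, therefore, $s^k\to s$ and $y^k\to y$, the profiles $x^k$ and $z^k$ have a common limit $x$, and all the $p_a^k$ have a common limit $p$. By Lemma 4.2, (β) holds. By (S), the incomes $r_i=p\cdot(\omega_i+\sum_j\theta_{ij}y_j)$ are positive. By (3), $b_i^k\to p\cdot x_i-r_i$.

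We claim that $s_i=1$. If $s_i>1$, then $x_i-(s_i-1)e\in\operatorname{cl}P_i(x)$. This gives $x_i\in P_i(x)$, contrary to (C′). So $s_i\le1$, and (ii) gives $p\cdot x_i\ge r_i>0$. In particular $x_i\neq0$.

Suppose that $s_i<1$, and choose $\kappa>1$ with $\kappa s_i<1$. By (C′), $\kappa x_i\in P_i(x)$, and so $\kappa x_i^k\in P_i(z^k)$ for large $k$. For such $k$, either $s_i^k=0$, or $x_i^k/s_i^k\ge\kappa x_i^k$ belongs to the relatively open set $P_i(z^k)$. In both cases $C_i(s_i^k,z^k)$ coincides with $\mathbb R^\ell_+$ near $x_i^k$. Hence $p_i^k\cdot x_i^k=0$, which contradicts $p\cdot x_i>0$. The claim is proved.

Now (ii) gives $b_i^k\to0$, which is (δ). By (4) and (2), (γ) holds. Finally, $-p_i^k$ is normal to $P_i(z^k)$ at $x_i^k/s_i^k$ or at $x_i^k-(s_i^k-1)e$. These points tend to $x_i$, so $-p\in\bar N_i(x)$. ∎

**PROOF OF PROPOSITION 3.4.** Let
$$u_2(z)=z_2+\min\{10z_1,(19+z_1)/2\},$$
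which has a kink at $z_1=1$. Let $O$ consist of the endowments whose coordinates differ by less than $10^{-3}$ from those of $\omega_1=(\frac14,\frac{19}8)$, $\omega_2=(\frac54,1)$. For $\omega\in O$, put $d=\omega_{21}-1$ and $c=\omega_{11}+d$. Then
$$0.498<c<0.502,\qquad\omega_{12}<10d,\qquad\omega_{12}-d>2.1,\qquad0<\omega_{12}-2d<1.9.$$
In this proof $x=(x_1,x_2)$ denotes the bundle of consumer 1, and $P(x)$ his preferred set.

*There is no marginal equilibrium for $\omega$ if the following two conditions hold.*

(A1) If $x_2>0$ and $-p\in N_{P(x)}(x)$, then $p_1\ge p_2$.

(A2) There is $\bar t\in(1.9,2.1)$ such that, near each point $x=(c,x_2)$, the set $\operatorname{cl}P(x)$ coincides with $\{z\ge0:\sigma z_1+z_2\ge\sigma c+x_2\}$. Here $\sigma=1$ if $x_2<\bar t$, and $\sigma=2$ if $x_2\ge\bar t$.

Indeed, in an equilibrium consumer 2 maximizes his utility, by Remark 2.1. Hence $p$ is proportional to $(\pi,1)$ with $\pi>0$. His demand for good 1 is at most $1$ if $\pi>\frac12$, and at least $1$ if $\pi<10$. The budget of consumer 1 reads $x_2=\omega_{12}-\pi(x_1-\omega_{11})$. There are three cases.

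- If $\pi\ge10$, then $x_1\ge c$ and $x_2<0$, which is impossible.
- If $\pi\le\frac12$, then $x_1\le c$ and $x_2>0$, which contradicts (A1).
- Otherwise $x_1=c$ and $x_2=\omega_{12}-\pi d$. By (A2), $\pi\le\sigma\le2$. Thus $x_2>0$, and so $\pi=\sigma$. But $\pi=1$ gives $x_2>\bar t$ and $\sigma=2$, while $\pi=2$ gives $x_2<\bar t$ and $\sigma=1$.

For (a) and (b), let $G(v,t)$ be continuous on $\mathbb R\times\mathbb R_+$, nondecreasing in $t$ and $2$-Lipschitz in $v$. Define $u_1(x)$ as the unique solution $v$ of
$$x_2=3v-x_1-G(v,x_1).$$
The function $u_1$ is continuous and strictly increasing. Its upper level sets are stable under moves in the direction $(1,-1)$ that remain in $\mathbb R^2_+$. This direction is therefore tangent in Clarke's sense when $x_2>0$, and (A1) follows. Condition (A2) holds, with $\bar t=3-2c$, provided that:

(∗) $G(v,\cdot)$ is constant near $c$ for each $v<1$, and $G(v,t)=t$ near $t=c$ for each $v\ge1$.

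(a) Write $[r]_\delta=\max\{-\delta,\min\{\delta,r\}\}$, and take $G(v,t)=t-[t-\frac12]_{(1-v)_+}$. Then $u_1$ is piecewise linear, and (∗) holds for $c=\frac12$. So there is no equilibrium when $\omega\in O$ and $\omega_{11}+\omega_{21}=\frac32$.

(b) For $k\ge0$, place a rescaled copy of the Cantor measure, of mass $2^{-k}$, on each dyadic subinterval of $[0,1]$ of length $2^{-k}$. Let $G_k$ be the distribution function of the resulting measure. Its support $M_k$ is a compact null set.

Put $G(1-2^{-k},\cdot)=G_k$ and interpolate linearly in $v$. Put $G(v,\cdot)=G_0$ for $v\le0$, and $G(v,t)=\min\{t,1\}$ for $v\ge1$. Both $|G_k-G_{k+1}|$ and $|G_k-\min\{t,1\}|$ are at most $2^{-k}$, so $G$ is continuous and $2$-Lipschitz in $v$.

Property (∗) holds for every $c\in(0,1)$ outside $\bigcup_kM_k$. Hence an equilibrium for $\omega\in O$ requires $\omega_{11}+\omega_{21}-1\in\bigcup_kM_k$.

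(c) Following Shafer [19], we use a skew-symmetric function. Let $P(x)=\{z\ge0:H(x,z)>0\}$, where
$$H(x,z)=z_2-x_2+2(z_1-x_1)-[z_1-x_1]_\delta,\qquad\delta=\tfrac12(2-\max\{x_2,z_2\})_+.$$
The function $H$ is continuous, skew-symmetric and strictly increasing in $z$. The preferences are therefore complete and satisfy (C′).

For $z$ near $x$, we have $H(x,z)=z_2-x_2+\sigma(z_1-x_1)$, with $\sigma=1$ if $x_2<2$ and $\sigma=2$ if $x_2\ge2$. Thus (A1) and (A2) hold, with $\bar t=2$, for every $\omega\in O$. By Theorem 3.1, these preferences cannot be transitive, since they would then be represented by a utility function satisfying (C). ∎

**REMARK 4.1** Example (b) uses unbounded marginal rates of substitution. We do not know whether, under the assumptions of Theorem 3.1, a marginal equilibrium exists for almost every endowment satisfying (S) when these rates are bounded away from zero and infinity.
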